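# The opportunistic replacement problem: hardness for unit costs and for monotone costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the opportunistic replacement problem, $N$ components with deterministic lives must be kept working for $T$ time steps, and simultaneous replacements share a fixed cost. Almgren, Andréasson, Patriksson, Strömberg, and Wojciechowski proved the problem NP-hard using replacement costs that rise and fall with time. They left the cases of non-increasing and constant costs open. We settle both: the problem is strongly NP-hard even when every replacement and every maintenance occasion costs 1 and all lives are distinct. The same holds for every fixed pair of positive rational costs. For non-increasing, time-dependent costs we further prove W[1]-hardness in the parameter $N$. Under the exponential time hypothesis this case admits no algorithm with running time $f(N)T^{o(N)}$, so the exponent attained by dynamic programming has the optimal order.

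## 1 Introduction

Taking an engine or a turbine out of service is expensive, however little work is then done on it. It may therefore pay to replace a component early, when the system is already stopped for another reason. The opportunistic replacement problem is the basic deterministic model of this decision.

Almgren et al. [2, Thm. 1] reduced set covering to this problem. In their instances every life equals the horizon, and the set system is stored in the table of replacement costs. The reduction thus says nothing about stable or discounted prices. In [2, Sec. 4] they ask for the complexity under non-increasing costs, and in particular under the constant costs of the original model of Dickman, Epstein, and Wilamowsky [8].

The purpose of this paper is to answer that question. We show that the lives alone make the problem hard: strong NP-hardness persists when all costs equal 1 (Theorem 1). We also show that, for non-increasing costs and under the exponential time hypothesis, the exponent of $T$ in the running time of an exact algorithm cannot be sublinear in $N$ (Theorem 2).

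## 2 The opportunistic replacement model

Let $\mathcal N$ be a set of $N$ components and let $\mathcal T=\{1,\dots,T\}$. Component $i$ is new at time 0 and has an integer life $T_i$, with $2\le T_i\le T$. Replacing it at time $t$ costs $c_{it}$, and a maintenance occasion at time $t$ costs $d_t$. We write $H=T+1$.

**Definition 1** (opportunistic replacement problem)**.** A *schedule* consists of sets $X_i\subseteq\mathcal T$, $i\in\mathcal N$, such that consecutive elements of $\{0\}\cup X_i\cup\{H\}$ differ by at most $T_i$. Its set of *occasions* is $Z=\bigcup_iX_i$. The problem is to find a schedule minimizing
$$\sum_{i\in\mathcal N}\sum_{t\in X_i}c_{it}+\sum_{t\in Z}d_t. \tag{1}$$

This is the integer program (1) of [2], written in terms of sets. We call the differences between consecutive elements *gaps*. If the $j$th replacement of component $i$ takes place at time $t$, its *advance* is $jT_i-t$. Since no gap exceeds $T_i$, advances are non-negative and non-decreasing in $j$.

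Put $k_i=\lceil H/T_i\rceil$. Component $i$ needs at least $k_i-1$ replacements, and replacing it at the multiples of $T_i$ attains this number.

**Definition 2** (lean schedule)**.** A schedule is *lean* if $|X_i|=k_i-1$ for all $i$. We let $F=\sum_i(k_i-1)$, and denote by $z^*$ the least number of occasions in a lean schedule.

For example, let $T=29$, $T_1=17$, and $T_2=13$. Replacing each component at the end of its life gives the three occasions 13, 17, and 26. The lean schedule $X_1=\{13\}$, $X_2=\{13,26\}$ has only two, as does its mirror image $X_1=\{17\}$, $X_2=\{4,17\}$. Such choices between an early and a late opportunity drive our first reduction.

Section 3 reviews related work. Sections 4 and 5 treat constant and monotone costs, respectively, and Section 6 lists remaining questions. Two arithmetic constructions are proved in Appendix A.

## 3 Literature overview

Epstein and Wilamowsky [9] studied deterministic opportunistic replacement for two components, and [8] gave an integer linear program for any number of components. Time-dependent costs and the set covering reduction appear in [2]; see also the journal version [3]. Gustavsson et al. [10] consider a more general model, with costs that depend on the maintenance intervals. We know of no earlier hardness proof for Definition 1 with constant or monotone costs.

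With constant costs, the problem is a special case of joint replenishment with deadlines. Bienkowski et al. [4] give a 1.574-approximation for that problem, and show it APX-hard even for demand periods of equal length. There the demand periods can be placed freely. Here *every* interval of $T_i$ time steps must contain a replacement of $i$, so that hardness result does not transfer.

Two results on stationary data are closer to ours. Schulz and Telha [13] show that a hierarchical maintenance problem, and with it the modular maintenance problem of Levi et al. [12], is as hard as integer factorization. This relies on numbers being written in binary. Cohen-Hillel and Yedidsion [6] prove strong NP-hardness of periodic joint replenishment over an infinite horizon, and NP-hardness over a finite one. Their model has item-dependent ordering and holding costs, and each item must be ordered at the multiples of a chosen cycle time.

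The use of primes to control which recurring activities coincide is an idea found in [6]. We also use the classical fact that distinct fractions with denominators $p$ and $q$ are at least $1/(pq)$ apart, and the standard devices of shifted rounding and greedy choice in general position.

The proofs rely on three published results.

* **(R1)** Computing the size of a maximum cut is NP-hard for graphs of maximum degree at most three ([14]; see also [1]).
* **(R2)** There is an absolute constant $C_0$ such that, if a positive integer $W$ has at most $w\ge2$ distinct prime factors, then every run of at least $C_0(w\log w)^2$ consecutive integers contains one coprime to $W$ ([11]).
* **(R3)** In the *multicoloured clique* problem, the $n$ vertices of a graph are partitioned into $k$ classes, and one asks for a clique with a vertex in each class. This problem is W[1]-hard in $k$. Under the exponential time hypothesis (ETH) it has no $f(k)n^{o(k)}$ algorithm for any computable $f$ ([5]; [7, Chs. 13–14]).

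## 4 Complexity analysis for constant costs

**Theorem 1** (hardness for constant costs)**.** *Fix rational numbers $c,d>0$, for instance $c=d=1$. The decision version of the opportunistic replacement problem with $c_{it}=c$ and $d_t=d$ for all $i$ and $t$ is NP-complete, even if the lives are pairwise distinct and the horizon and the lives are written in unary.*

We first show that it suffices to prove hardness of computing $z^*$. We then construct lives for which $z^*$ determines the size of a maximum cut in a given graph.

### 4.1 Reduction to lean schedules

**Proposition 1** (uniform costs enforce leanness)**.** *Consider a horizon $T$ and pairwise distinct lives $T_i$, $i\in\mathcal N$. Let $\rho=\lfloor dF/c\rfloor+1$ and $M=\rho(F+N)$. Form an instance with horizon $MH-1$, costs $c$ and $d$, and a component $(i,r)$ of life $MT_i+r$ for each $i\in\mathcal N$ and $r=0,\dots,\rho-1$. Its lives are pairwise distinct, and its optimal value is $c\rho F+dz^*$.*

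*Proof.* The lives are distinct because $\rho<M$. Take a lean schedule with $z^*$ occasions, multiply its times by $M$, and give each copy $(i,r)$ the times of component $i$. The cost is $c\rho F+dz^*\le c\rho F+dF$.

Conversely, consider an optimal schedule for the new instance. Since
$$(k_i-1)(MT_i+r)\le M(H-1)+F\rho<MH,$$
each copy of $i$ is replaced at least $k_i-1$ times. If all $\rho$ copies of some $i$ were replaced more often, the cost would be at least $c\rho F+c\rho>c\rho F+dF$. Hence we may select, for each $i$, a copy with exactly $k_i-1$ replacements. The selected copies have $F+N$ gaps in total.

For $s\in\{0,\dots,M-1\}$, the map $t\mapsto\lfloor(t+s)/M\rfloor$ sends $0$ to $0$ and $MH$ to $H$. A gap of $(i,r)$ starting at $t$ can have an image longer than $T_i$ only if $(t+s)\bmod M\ge M-r$. This excludes fewer than $\rho$ values of $s$ per gap, so some $s$ is never excluded.

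Apply that map to the selected copies, discarding repetitions and the images $0$ and $H$. We obtain a schedule for the original lives with at most $k_i-1$ replacements of $i$, which is therefore lean. The number of occasions has not increased. Thus the optimal schedule has at least $z^*$ occasions and at least $\rho F$ replacements. □

### 4.2 A labelling problem

Let $G$ be a graph on $\{1,\dots,\nu\}$ of maximum degree at most three, and let $\kappa$ be the size of a maximum cut. Put $n=2\nu$. Define a digraph on $\{1,\dots,n\}$ with an arc $(u,v)$ for each edge $uv$ of $G$ with $u<v$, and an arc $(v,\nu+v)$ for each $v\le\nu$. It has $m\le2n$ arcs, each directed towards its larger end. Every vertex is incident with at most four arcs.

A *labelling* is a map $\lambda:\{1,\dots,n\}\to\{0,1,*\}$. An arc $(u,v)$ is *good* if $\lambda(u)\ne*$ and $\lambda(v)\ne\lambda(u)$.

**Proposition 2** (labellings and cuts)**.** *The largest possible number of good arcs is $\nu+\kappa$, and it is attained without the label $*$.*

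*Proof.* Label the sides of a maximum cut by 0 and 1, and put $\lambda(\nu+v)=1-\lambda(v)$. This gives $\nu+\kappa$ good arcs.

Now take any labelling with $\lambda(v)=*$ for some $v\le\nu$. No arc leaving $v$ is good. As $v$ has at most three in-neighbours, some $b\in\{0,1\}$ is the label of at most one of them. Relabel $v$ by $b$ and $\nu+v$ by $1-b$. At most one good arc is lost, and $(v,\nu+v)$ is gained. Repeating this removes $*$ from $G$, after which at most $\nu+\kappa$ arcs are good. □

### 4.3 Choice of the lives

By adding isolated vertices to $G$, we may assume that $n$ exceeds any required absolute constant. All $O(\cdot)$ and $o(\cdot)$ estimates refer to $n\to\infty$ and are uniform over graphs, indices, and schedules. Set
$$\varepsilon=n^{-5},\qquad P=n^{12},\qquad K=P^6,\qquad \eta=K^{-3},\qquad H=K^5,$$
and, for each vertex $v$, let $\omega_v=1-2\varepsilon+v\varepsilon/n$.

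Assign distinct primes $p_a\in[P,2P]$ to the arcs. They exist by the prime number theorem and can be found by trial division. For an arc $a=(u,v)$, define
$$j_{au}=\lceil p_a\omega_u\rceil,\qquad j_{av}=\lfloor p_a\omega_v\rfloor-1,\qquad \xi_{aw}=j_{aw}/p_a\quad(w=u,v).$$
Then $|\xi_{aw}-\omega_w|\le2/P$. Since $\omega_v-\omega_u\ge n^{-6}$, we have $0<j_{au}<j_{av}<p_a$.

The next proposition is proved in Appendix A.

**Proposition 3** (choice of denominators)**.** *In time polynomial in $n$ one can find integers $q_1,\dots,q_n$ such that:*

1. *the numbers $p_a$ and $q_v$ are all pairwise coprime;*
2. *$0\le q_v-K/(\omega_v-\varepsilon)\le32P^5$;*
3. *if $a$ is incident with $v$, then $j_{av}q_v\equiv-1\pmod{p_a}$;*
4. *if $a$ is not incident with $v$, then $rq_v\not\equiv1\pmod{p_a}$ for all integers $1\le r\le4\varepsilon p_a$.*

Property 2 gives
$$K\le q_v\le2K,\qquad K/q_v=\omega_v-\varepsilon+O(1/P). \tag{2}$$
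For an end $w$ of $a=(u,v)$, put $\zeta_{aw}=\xi_{aw}+1/(p_aq_w)$. By property 3, this is an integer multiple of $1/q_w$ in $(0,1)$. The definitions of $j_{au}$ and $j_{av}$ give
$$\zeta_{au}>\omega_u,\qquad \zeta_{av}<\omega_v. \tag{3}$$

The instance has horizon $T=H-1$, one component for each vertex, and one for each arc. For a vertex $v$, let $k_v=q_v$ and $\sigma_v=\eta$. For an arc $a=(u,v)$, let $k_a=p_a$ and define the rational number $\sigma_a$ by
$$(1+\sigma_a)(\xi_{av}-\xi_{au})=(1+\eta)(\zeta_{av}-\zeta_{au})-\eta. \tag{4}$$
The life of component $i$ is
$$T_i=\lceil H(1+\sigma_i)/k_i\rceil .$$

We need some estimates. By (4) and (2),
$$p_aK\sigma_a(\xi_{av}-\xi_{au})=\frac K{q_v}-\frac K{q_u}+O(PK\eta)=\omega_v-\omega_u+O(1/P).$$
Also $\xi_{av}-\xi_{au}=\omega_v-\omega_u+O(1/P)$, so $p_aK\sigma_a=1+O(n^{-6})$. Define $s_i=k_iT_i/H-1$. Then $0\le s_i-\sigma_i\le k_i/H\le2K^{-4}$, and hence
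$$s_i=\sigma_i+o(\eta),\qquad p_aK\sigma_a=1+o(\varepsilon),\qquad p_aKs_a=1+o(\varepsilon). \tag{5}$$
In particular, $0<\sigma_i\le s_i<1/(2k_i)$. It follows that $k_i=\lceil H/T_i\rceil$, in agreement with Section 2. The lives lie between 2 and $T$, and they are distinct because the $k_i$ are.

### 4.4 Special properties of lean schedules

In a lean schedule, the advances of component $i$ lie between $0$ and $k_iT_i-H=s_iH$. Its $j$th replacement therefore occurs at a time $t$ with
$$t/H=(1+s_i)\theta-s_iy=\theta+s_i(\theta-y), \tag{6}$$
where $\theta=j/k_i$ and $y\in[0,1]$. We call $\theta$ the *nominal time* and $y$ the *relative advance*. For each component, $y$ is non-decreasing in $\theta$. The reflection $t\mapsto H-t$ preserves leanness and replaces $(\theta,y)$ by $(1-\theta,1-y)$.

A *contact* is an occasion shared by an arc component and a vertex component.

**Proposition 4** (structure of shared occasions)**.** *For every lean schedule the following hold.*

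1. *No two vertex components share an occasion, and no two arc components do.*
2. *Each arc has at most two contacts.*
3. *There is a labelling in which every arc with two contacts is good.*

*Proof.* By coprimality, nominal times of distinct vertices differ by at least $1/(4K^2)$, whereas $s_v\le2\eta$. Nominal times of distinct arcs differ by at least $1/(4P^2)$, whereas $s_a\le2/(PK)$. Since $|t/H-\theta|\le s_i$ in (6), the first statement follows.

Suppose that the $j$th replacement of arc $a$, with parameters $(\theta,y)$, coincides with the $j'$th replacement of a vertex $w$. The integer $h=j'p_a-jq_w$ is non-zero, because $p_a$ divides neither $j$ nor $q_w$. By (6),
$$\frac h{p_aq_w}=s_a(\theta-y)+O(\eta).$$
Multiplying by $p_aK$ and using (5), we obtain
$$hK/q_w=\theta-y+o(\varepsilon).$$
Here $|\theta-y|\le1$, and $K/q_w\ge1-3\varepsilon-o(\varepsilon)$ by (2). Thus $h=\pm1$ and $h(\theta-y)\ge1-4\varepsilon$. There are two kinds of contact.

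* *Right contact* ($h=1$). Here $\theta\ge1-4\varepsilon$ and $y\le4\varepsilon$. Moreover $(p_a-j)q_w\equiv1\pmod{p_a}$, with $1\le p_a-j\le4\varepsilon p_a$. By Proposition 3, $w$ is an end of $a$ and $j=j_{aw}$. The replacement of $w$ has nominal time $\zeta_{aw}$.
* *Left contact* ($h=-1$). Here $\theta\le4\varepsilon$, $y\ge1-4\varepsilon$, and $jq_w\equiv1\pmod{p_a}$. Again $w$ is an end of $a$, and now $j=p_a-j_{aw}$. The replacement of $w$ has nominal time $1-\zeta_{aw}$.

As relative advances are non-decreasing, an arc cannot have both a left and a right contact. It has at most one contact of a given kind with each of its ends. This proves the second statement.

For the third, label each vertex $w$ as follows:

* $\lambda(w)=0$ if $y<1/2$ for all replacements of $w$ with nominal time below $\omega_w$;
* $\lambda(w)=1$ if $y>1/2$ for all replacements of $w$ with nominal time above $1-\omega_w$;
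* $\lambda(w)=*$ otherwise.

The first two cases exclude each other, since $w$ has a nominal time in $(1-\omega_w,\omega_w)$.

Let $a=(u,v)$ have two right contacts, and let $y_u$ and $y_v$ be the relative advances of $u$ and $v$ at these contacts. The two occasions are at most $(j_{av}-j_{au})T_a$ apart, so
$$\big[(1+s_v)\zeta_{av}-s_vy_v\big]-\big[(1+s_u)\zeta_{au}-s_uy_u\big]\le(1+s_a)(\xi_{av}-\xi_{au}).$$
By (5) and (4), this reduces to $\eta(y_v-y_u)\ge\eta-o(\eta)$. Hence $y_u<1/2<y_v$. Since $\zeta_{au}>\omega_u$, monotonicity gives $\lambda(u)=0$. Since $\zeta_{av}<\omega_v$, we have $\lambda(v)\ne0$. Thus $a$ is good.

If $a$ has two left contacts, apply the same inequality to the reflected schedule. It shows that $u$ has relative advance above $1/2$ at nominal time $1-\zeta_{au}$, and that $v$ has relative advance below $1/2$ at nominal time $1-\zeta_{av}$. By (3), $\lambda(u)=1$ and $\lambda(v)\ne1$, so $a$ is again good. □

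**Proposition 5** (the least number of occasions)**.** *For the lives of Section 4.3, $z^*=F-m-\nu-\kappa$.*

*Proof.* By the first part of Proposition 4, the number of occasions of a lean schedule is $F$ minus its number of contacts. By the other two parts and Proposition 2, there are at most $m+\nu+\kappa$ contacts. We construct a schedule with this many.

Given one number $y_i\in[0,1]$ for each component, put
$$\tau_{ij}=(1+\sigma_i)j/k_i-\sigma_iy_i\quad(0<j<k_i),\qquad \tau_{i0}=0,\qquad\tau_{ik_i}=1.$$
Consecutive differences lie between $1/(2k_i)>1/H$ and $(1+\sigma_i)/k_i\le T_i/H$. Hence the times $\lfloor H\tau_{ij}\rfloor$, $0<j<k_i$, form a lean schedule. Equal values of $\tau$ give equal times.

Take a labelling by 0 and 1 with $\nu+\kappa$ good arcs, and set $y_w=\lambda(w)$ for each vertex $w$. For $a=(u,v)$, define $\bar y_a$ by
$$(1+\sigma_a)\xi_{au}-\sigma_a\bar y_a=(1+\eta)\zeta_{au}. \tag{7}$$
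By (2) and (5),
$$\bar y_a=\xi_{au}-\frac{K/q_u+p_aK\eta\zeta_{au}}{p_aK\sigma_a}=\varepsilon+o(\varepsilon),$$
so $\bar y_a\in[0,1]$. Adding (4) to (7) gives
$$(1+\sigma_a)\xi_{av}-\sigma_a\bar y_a=(1+\eta)\zeta_{av}-\eta. \tag{8}$$

If $\lambda(u)=0$, choose $y_a=\bar y_a$. Then (7) gives a contact with $u$, and (8) gives a contact with $v$ if $\lambda(v)=1$. If $\lambda(u)=1$, choose $y_a=1-\bar y_a$. Subtracting both sides of (7) and (8) from 1 gives a contact with $u$, and one with $v$ if $\lambda(v)=0$. Every arc thus has a contact, and every good arc has two. □

*Proof of Theorem 1.* A schedule is a certificate of size $O(NT)$, so the problem belongs to NP. Section 4.3 constructs from $G$, in polynomial time, at most $3n$ distinct lives and a horizon below $n^{360}$. Proposition 1 converts these into an instance with costs $c$ and $d$ and distinct lives, whose horizon and number of components are polynomial in $n$. By Proposition 5, its optimal value is
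$$c\rho F+d(F-m-\nu-\kappa).$$
A lower bound on $\kappa$ is therefore equivalent to an upper bound on this value. The theorem follows from (R1). □

For unit costs the optimal value is an integer not exceeding $(N+1)T$. Hence, unless P = NP, no algorithm finds a $(1+\delta)$-approximate schedule in time polynomial in $N$, $T$, and $1/\delta$, even in this case.

## 5 Complexity analysis for monotone costs

Dynamic programming over the time and the ages of the components has $O(T^{N+1})$ states, with at most $2^N$ decisions in each. It solves any instance in $O(N2^NT^{N+1})$ arithmetic operations.

The reduction in [2] does not show that the exponent of $T$ must grow. In its instances one need only remember which components have been replaced, so $2^{O(N)}T$ operations suffice. The next theorem supplies such a lower bound, already for monotone costs.

**Theorem 2** (dependence on the number of components)**.** *Consider instances whose costs are positive integers, bounded by a suitable fixed polynomial in $T$, with $c_{i,t+1}\le c_{it}$ and $d_{t+1}\le d_t$ for all $i$ and $t$. On these instances the opportunistic replacement problem is W[1]-hard in the parameter $N$. Under ETH it cannot be solved in time $f(N)T^{o(N)}$ for any computable $f$.*

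### 5.1 Lives and offsets

The notation of this section is independent of Section 4. Take a multicoloured clique instance with $n$ vertices and non-empty classes $V_1,\dots,V_k$, where $k\ge2$ and no edge lies within a class. Put
$$Q=k!,\qquad E=4kQ^3n^2,\qquad L=100kQE+1,\qquad L_i=L+iQ,$$
$$S=EL_k,\qquad R=\lfloor3L^2/2\rfloor,\qquad J=2L,\qquad T=JL_k.$$
For each class $i$ there is a *selector* of life $L_i$ and a *guide* of life $L_i-1$, so $N=2k$. A selector that shares its first $e$ occasions with its guide acquires the advance $e$. This advance will name a vertex of $V_i$.

The lives are distinct and lie in $[L,1.01L]$, and $S\le0.01L^2$. Since $Q\ge2$ and $L>E(kQ+1)$, the intervals
$$[\,j(L_i-1),\ jL_i\,],\qquad 1\le i\le k,\quad 1\le j\le E, \tag{9}$$
are pairwise disjoint and contained in $[1,S]$. Moreover,
$$(E+1)L-E>S,\qquad JL-E>R. \tag{10}$$

Let $I=\{S+1,\dots,R-1\}$. Let $U_i$ be the set of multiples of $L_i-1$ in $I$, and let $U=\bigcup_iU_i$. The next proposition is proved in Appendix A.

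**Proposition 6** (offsets in general position)**.** *In time polynomial in $T$ one can assign to the vertices distinct multiples $e_v\in[0,E]$ of $Q^2$ with the following property. For $v\in V_i$, let*
$$Y_v=\{t\in I: t\equiv-e_v\pmod{L_i}\}.$$
*If $u\in V_i$, $v\in V_h$, and $i\ne h$, then $Y_u\cap Y_v$ consists of the single time*
$$t_{uv}=L_iL_h+\frac{L_ie_v-L_he_u}{L_h-L_i}. \tag{11}$$
*This time belongs neither to $U$ nor to any third set $Y_w$.*

### 5.2 Costs

We temporarily allow zero costs. For $t\in I$, put $d_t=R-t+1$ if $t=t_{uv}$ for an edge $uv$, and $d_t=R-t$ otherwise. These values are non-increasing. Write $d(Y)=\sum_{t\in Y}d_t$, and define the integers
$$b_v=d(Y_v\setminus U)+e_v\sum_{h\ne i}\frac{L_h}{L_i-L_h}\quad(v\in V_i),\qquad \beta=d(U)-\sum_{i<h}(R-L_iL_h).$$
For $\mathbf v=(v_1,\dots,v_k)\in V_1\times\dots\times V_k$, let $\mu(\mathbf v)$ be the number of edges among its vertices, and let $Y(\mathbf v)=U\cup\bigcup_iY_{v_i}$. Proposition 6 gives
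$$d(Y(\mathbf v))=d(U)+\sum_id(Y_{v_i}\setminus U)-\sum_{i<h}d_{t_{v_iv_h}}=\beta+\sum_ib_{v_i}-\mu(\mathbf v). \tag{12}$$

The replacement costs will cancel the terms $b_{v_i}$. Set
$$B=d(I)+\max_v|b_v|,\qquad D=(2k+1)B+1,\qquad C=(2kE+1)D,$$
and define, for integers $e\ge0$,
$$\psi_i(e)=\begin{cases}De+B-b_v,&\text{if }e=e_v\text{ for some }v\in V_i,\\ D(\min\{e,E\}+1),&\text{otherwise.}\end{cases}$$
Since $0\le B-b_v\le2B<D$, the function $\psi_i$ is non-negative and non-decreasing. The remaining costs are as follows.

* An occasion costs $D$ at times $t\le S$, and $0$ at times $t\ge R$.
* Replacing guide $i$ costs $C$ at times $t<J(L_i-1)$, and $0$ at all other times.
* Replacing selector $i$ costs $\psi_i(JL_i-t)$ at times $t\le JL_i$, and $0$ at all other times.

All costs are non-increasing in time. Let $\Gamma=k(J-1)\big(C+D(E+1)\big)+2kED$.

**Proposition 7** (the optimal value counts edges)**.** *The optimal value of this instance is $\Gamma+kB+\beta-\max_{\mathbf v}\mu(\mathbf v)$.*

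*Proof.* In any schedule each component is replaced at least $J$ times. Advances are non-negative and $L_i>E$. Hence each of the first $J-1$ replacements costs exactly $C$ for a guide, and exactly $D(E+1)$ for a selector. Together these replacements cost $\Gamma-2kED$.

Given $\mathbf v$, replace guide $i$ at the multiples of $L_i-1$, and selector $i$ at the times $jL_i-\min\{j,e_{v_i}\}$, $j\ge1$, up to the horizon. This is a schedule. By (9) and (10), it has $2kE-\sum_ie_{v_i}$ occasions in $[1,S]$, and its occasions in $I$ form the set $Y(\mathbf v)$. The $J$th replacement of selector $i$ costs $De_{v_i}+B-b_{v_i}$. All remaining replacements and occasions are free. The total cost is thus
$$\Phi(\mathbf v)=\Gamma+\sum_i(B-b_{v_i})+d(Y(\mathbf v))\le\Gamma+(2k+1)B<\Gamma+D.$$
By (12), $\Phi(\mathbf v)=\Gamma+kB+\beta-\mu(\mathbf v)$.

It remains to show that an optimal schedule costs at least $\Phi(\mathbf v)$ for some $\mathbf v$. Its cost is below $\Gamma+D$. If the $J$th replacement of a guide had positive advance, the cost would be at least $\Gamma-2kED+C=\Gamma+D$. So the first $J$ replacements of each guide have advance zero. In particular, the set $Z$ of occasions contains $U$ and all left endpoints of the intervals (9).

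Let $\alpha_i\le\alpha_i'$ be the advances of the $E$th and $J$th replacements of selector $i$. For $\alpha_i<j\le E$, its $j$th replacement has advance less than $j$, and so lies in $(j(L_i-1),jL_i]$. There are consequently at least $2kE-\sum_i\min\{\alpha_i,E\}$ occasions in $[1,S]$. The cost is therefore at least
$$\Gamma+\sum_i\big(\psi_i(\alpha_i')-D\min\{\alpha_i,E\}\big)+d(Z\cap I). \tag{13}$$

Each term of the sum is non-negative. It is at least $D$ unless $\alpha_i=\alpha_i'=e_{v_i}$ for some $v_i\in V_i$. As the cost is below $\Gamma+D$, these equalities hold for every $i$. Replacements $E,\dots,J$ of selector $i$ then all have advance $e_{v_i}$. They include every time in $Y_{v_i}$, because $EL_i\le S$ and $JL_i-E>R$. Hence $Z\supseteq Y(\mathbf v)$, and (13) is at least $\Phi(\mathbf v)$. □

*Proof of Theorem 2.* By Proposition 7, the graph has a multicoloured clique if and only if some schedule costs at most $\Gamma+kB+\beta-\binom k2$.

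To make the costs positive, let $A=(N+1)T+1$ and replace each cost $\gamma$ by $A\gamma+1$. Monotonicity is preserved. A schedule pays fewer than $A$ individual costs, so its old cost is the integer part of its new cost divided by $A$.

Finally, $N=2k$ and $T=O(k^4Q^8n^4)$. The costs and the construction time are bounded by fixed polynomials in $T$. This is a parameterized reduction, and an $f(N)T^{o(N)}$ algorithm would solve multicoloured clique in time $g(k)n^{o(k)}$ for a computable $g$. Both claims follow from (R3). □

Reversing time, as in [2, Sec. 5.2], gives the same theorem for non-decreasing costs.

## 6 Conclusions and future research

The opportunistic replacement problem remains strongly NP-hard when an instance consists only of a horizon and a set of lives. For monotone costs, ETH implies that the exponent of $T$ in dynamic programming has the optimal order.

The proof of Theorem 2 uses costs that vary with time. We do not know whether constant costs permit a running time of $f(N)T^{O(1)}$. The horizons in Theorem 1 are polynomial but of high degree, and it would also be useful to determine the complexity for constant costs when each component needs only a bounded number of replacements.

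## A Proofs

**Proof of Proposition 3.** Choose $q_1,\dots,q_n$ in order. When $v$ is reached, let $M_v\le16P^4$ be the product of the primes of the arcs incident with $v$. By the Chinese remainder theorem, property 3 specifies one residue class modulo $M_v$, and this class is coprime to $M_v$. Call its first $2P$ members not below $K/(\omega_v-\varepsilon)$ the *candidates*. They all satisfy properties 2 and 3.

Let $W$ be the product of $q_1,\dots,q_{v-1}$ and the primes of the arcs not incident with $v$. By the earlier choices, $\gcd(W,M_v)=1$. Each earlier $q_u$ is at most $2K$, so $W$ has $O(n\log n)$ distinct prime factors.

Multiplication by the inverse of $M_v$ modulo $W$ turns consecutive candidates into consecutive residues and preserves coprimality to $W$. By (R2), for large $n$, any $n^3$ consecutive candidates include one coprime to $W$. Thus at least $2P/n^3$ candidates maintain property 1.

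For an arc $a$ not incident with $v$, property 4 forbids at most $4\varepsilon p_a\le8\varepsilon P$ residue classes modulo $p_a$. Each class contains at most two candidates, since $p_a\ge P$ and $p_a\nmid M_v$. All arcs together exclude at most
$$2n\cdot16\varepsilon P=32P/n^4<2P/n^3$$
candidates. A suitable $q_v$ remains, and it is found in polynomial time by testing every candidate. □

**Proof of Proposition 6.** Start with the family $U_1,\dots,U_k$ and add the sets $Y_v$ one at a time. At each step, choose $e_v$ different from the earlier offsets and such that $Y_v$ avoids every time already lying in two members of the family.

To see that this is possible, note that members with the same modulus are disjoint, because their offsets are distinct and below $L$. Two different moduli differ by at most $kQ$, so their least common multiple is at least $L^2/(kQ)$. The corresponding sets therefore share at most $3kQ/2+1\le2kQ$ times.

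The family has at most $2n$ members, so at most $2kQn(2n-1)$ times must be avoided. Each rules out at most one offset in $[0,E]$. Together with the earlier offsets, fewer than $4kQn^2$ values are excluded, whereas $[0,E]$ contains $4kQn^2+1$ multiples of $Q^2$. The choice can thus be made by enumeration. In the final family, no time in a set $Y_v$ belongs to two further members.

It remains to verify (11). A common prime factor of $L_i$ and $L_h$, $i\ne h$, would divide $(h-i)Q$ and hence $Q$. This is impossible since $L_i\equiv1\pmod Q$. So $L_i$ and $L_h$ are coprime.

The number $g=(e_v-e_u)/(L_h-L_i)$ is an integer, because $(h-i)Q$ divides $Q^2$. The time in (11) satisfies
$$t_{uv}=L_i(L_h+g)-e_u=L_h(L_i+g)-e_v.$$
It therefore solves both congruences, and all other solutions differ from it by multiples of $L_iL_h$. We have $|t_{uv}-L_iL_h|\le S\le0.01L^2$ and $L^2\le L_iL_h\le1.03L^2$. Hence
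$$t_{uv}-L_iL_h\le S<t_{uv}<R\le t_{uv}+L_iL_h.$$
Thus $Y_u\cap Y_v=\{t_{uv}\}$. By the choice of the offsets, this time lies in no other member of the family. □
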